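# The Exact Order of Regret of the Linear Reward-Penalty Scheme in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

A learning automaton used as a controller seldom faces fixed penalty probabilities. Its environment may be:

- *nonreactive*, changing arbitrarily but without regard to the automaton, or
- *reactive*, responding to the automaton's behavior, either at once or after a delay.

Ünsal [Ünsal97, Chapter 6] uses the linear reward-penalty scheme $L_{R-P}$ [Bush55] for vehicle control, with reward parameter $a$ and penalty parameter $b\ne a$. He proves convergence for $a>b$ in a stationary environment where one action is never penalized. He leaves other environments open and chooses the parameters by simulation. He also notes, following [Narendra89], that the proof of $\varepsilon$-optimality for $r$ actions is incomplete even in the stationary case.

The closest other results are of three kinds:

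- Small-step analyses cover stationary environments [Lakshmivarahan81, Narendra89] and zero-sum games between automata [Lakshmivarahan82]. For the reward-inaction scheme, they also cover changing environments in which the same action is always best [Baba75].
- Variants with decreasing steps are studied in stationary environments in [Lamberton08, Gadat18]. The second paper proves regret of order $\sqrt N$ in $N$ steps for two actions.
- Guarantees in arbitrary environments exist for algorithms designed for that purpose [Auer02, Zimmert24]. One such linear algorithm, WSU-UX, has worst-case regret of order $N^{2/3}$ [Mortazavi24].

None of these determines how $L_{R-P}$ itself performs when the environment is unrestricted. We determine its worst-case regret up to an absolute constant. The result holds for all learning parameters, numbers of actions, horizons, numbers of changes of the target action, and reaction delays. It gives a necessary and sufficient condition for $\varepsilon$-optimality in each class of environments, and the best order of regret that any choice of parameters can achieve.

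Section 1 states and proves the result. Section 2 applies it to the choice of parameters.

## 1 The Linear Reward-Penalty Scheme in a Changing Environment

Let $r\ge2$ and $0<a,b<1$. At step $n=0,1,\dots$ the automaton draws an action from the probability vector $p(n)$. If it draws action $i$, the update is, for $k\neq i$,

$$
\begin{aligned}
\text{reward:}\quad& p_i\to p_i+a(1-p_i), && p_k\to(1-a)p_k,\\
\text{penalty:}\quad& p_i\to(1-b)p_i, && p_k\to(1-b)p_k+\tfrac{b}{r-1}.
\end{aligned}\tag{1.1}
$$

Let $\mathcal F_n$ be the history before step $n$; $\mathcal F_0$ may include private randomization of the environment. Given $\mathcal F_n$, action $i$, if drawn, is penalized with probability $c_i(n)$. The average penalty is $M(n)=\sum_ip_i(n)c_i(n)$.

The environment has **delay** $\tau\in\{0,1,\dots,\infty\}$ if $c(n)$ is $\mathcal F_{\max(n-\tau,0)}$-measurable for every $n$. Thus $\tau=0$ allows every environment, and $\tau=\infty$ allows exactly the nonreactive ones. For $1\le S\le N$, the worst-case regret is

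$$R(N,S)=\sup\ E\sum_{n<N}\big(M(n)-c_{j(n)}(n)\big).$$

The supremum is over environments of delay $\tau$, initial vectors $p(0)$, and nonrandom sequences of target actions $j(n)$ consisting of at most $S$ constant pieces. Put

$$\varepsilon=\frac ba,\qquad \mu=\frac b{r-1},\qquad K=\frac{\mu}{a^2},\qquad D=1+\min\Big\{a\tau,\ \log\frac1a\Big\},$$

$$\Lambda=\frac1a\log\Big(1+\frac1{Ka}\Big),\qquad \rho=\min\Big\{1,\ \frac1K,\ \frac1{\sqrt{KD}}\Big\}.$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve absolute constants only.

**Theorem 1.1:** *For all $r,a,b,\tau,N$ and $S$,*

$$R(N,S)\ \asymp\ \min\big\{N,\ S\Lambda+N(\varepsilon+\rho)\big\}.\tag{1.2}$$

Here $\Lambda$ is the cost of recovering an action whose probability has become small, and $\varepsilon$ is the cost of spreading probability after penalties. The term $\rho$ is the cost of random fluctuations that nearly eliminate a good action. Only $\rho$ depends on the delay. A delay shorter than $1/a$ steps does not change the order of the regret. A delay of $a^{-1}\log(1/a)$ steps already makes the ability to react worthless, up to constants.

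### 1.1 Proof of the Upper Bound

Fix an action $j$ and write

$$x=p_j,\qquad y=1-x,\qquad g=M-c_j,\qquad m=\sum_{i\ne j}p_ic_i .$$

Since $g=m-yc_j$, we have $m\ge g^+$. A prime denotes the value at the next step, and $E_n$ denotes expectation given $\mathcal F_n$.

The increment $\Delta=x'-x$ takes the values $ay$, $-ax$, $-bx$ and $\mu-bx$. Their probabilities are $x(1-c_j)$, $y-m$, $xc_j$ and $m$. Therefore

$$E_n\Delta=axg-bxM+\mu m,\qquad E_n\Delta^2\le a^2xy+b^2x^2+\mu^2m.\tag{1.3}$$

If $b\le a$, then $|\Delta|\le a$. We will use the inequalities

$$\log(1+t)\ge t-t^2\quad(t\ge-\tfrac12),\qquad 1-t+\tfrac13t^2\le e^{-t}\le1-t+t^2\quad(|t|\le1).\tag{1.4}$$

Throughout, $a_0\le1/8$ is a sufficiently small absolute constant. If $b>a$ or $a>a_0$, then $\varepsilon+\rho\gtrsim1$, because $K\le\varepsilon/a$. The upper bound is then trivial. In this subsection we therefore take $b\le a\le a_0$, and we set

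$$h=Ka/2,\qquad \Phi(n)=\log(x(n)+h).$$

The potential $\Phi$ ranges over an interval of length at most $2a\Lambda$.

We begin with a one-step estimate. It uses the logarithmic argument of [CesaBianchi07], with an upward bias offsetting the second-order term, as in [Zimmert24].

**Lemma 1.2:** *In every environment,*
$$g(n)\le \frac{E_n\Phi(n+1)-\Phi(n)}a+2\varepsilon+\frac1{2K}.$$

*Proof.* Since $ah=\mu/2$ and $m\ge g$, we have $axg+\mu m\ge ag(x+h)+\mu m/2$. Also $\mu/(x+h)\le2a\le1/4$. Apply (1.3) and (1.4) with $t=\Delta/(x+h)\ge-a$ to obtain

$$E_n\Phi'-\Phi\ \ge\ ag-2b+\frac{\mu m}{4(x+h)}-\frac{a^2xy}{(x+h)^2}.\tag{1.5}$$

Finally, $x/(x+h)^2\le1/(4h)=1/(2Ka)$. ∎

To benefit from a delay, we treat a whole block of steps at once. The backward recursion below is borrowed from branching processes with immigration [Kawazu71]. The variance estimate is of the type used for particle approximations [DelMoral04].

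**Lemma 1.3:** *Suppose that $K\le1+\log(1/a)$ and that $\ell=aL$ satisfies $1\le\ell\le\frac1{12}\log(1/a)$. If $p(0)$ and $c(0),\dots,c(L-1)$ are nonrandom, then*

$$a\sum_{n<L}Eg(n)\le E\Phi(L)-\Phi(0)+\varepsilon\ell+C\big(1+\sqrt{\ell/K}\big).$$

*Proof. Step 1: $g(n)$ is nearly deterministic.* Let $V_n$ be the largest standard deviation of $\langle f,p(n)\rangle$ over nonrandom $f\in[0,1]^r$. By (1.1),

$$E_n\langle f,p'\rangle=\langle f,p\rangle+a\langle f^{(1)},p\rangle-a\langle f,p\rangle\langle f^{(2)},p\rangle,$$

where

$$f^{(1)}_i=(1-c_i)f_i+\frac{\varepsilon c_i}{r-1}\sum_{k\ne i}f_k,\qquad f^{(2)}_i=1-c_i+\varepsilon c_i.$$

Both vectors are nonrandom and lie in $[0,1]^r$. The standard deviation of a product of two $[0,1]$-valued variables is at most the sum of their standard deviations. Moreover, $\langle f,p\rangle$ moves by at most $a$ in a step. Hence

$$V_{n+1}^2\le(1+3a)^2V_n^2+a^2,\qquad V_0=0,$$

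so $V_n^2\le ae^{6\ell}\le a^{1/2}$ for $n\le L$. With $s_n=Eg(n)$, this gives

$$E|g(n)-s_n|\le a^{1/4}.\tag{1.6}$$

*Step 2: the Laplace transform.* Let $X=x/a$ and $0<v\le1$. By (1.3),

$$E_n\Delta/a\ge x(g-\varepsilon)+Kam,\qquad E_n\Delta^2/a^2\le x+K^2a^2m.$$

Using (1.4), $Ka\le1/2$ and $m\ge g^+$, we get

$$E_ne^{-vX'}\le\exp\Big(-vX\big[1+a(g-\varepsilon-v)\big]-\tfrac12Kav\,g^+\Big).\tag{1.7}$$

The square bracket is at least $1/2$. As a function of $g\in[-1,1]$, the right side therefore has Lipschitz constant at most $avXe^{-vX/2}+Ka/2\le a(1+K)$. By (1.6), replacing $g$ with $s_n$ changes its expectation by at most $(1+K)a^{5/4}$.

Given $\lambda\in(0,1]$, define

$$v_L=\lambda,\qquad v_n=v_{n+1}\big[1+a(s_n-\varepsilon-v_{n+1})\big].$$

All $v_n$ lie in $(0,1]$, because $v[1+a(1-v)]\le1$ on that interval. The recursion implies

$$av_{n+1}s_n^+\ge v_n-v_{n+1}+av_{n+1}^2.$$

Put $Y=X+K/2=(x+h)/a$. Then (1.7) yields

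$$Ee^{-v_{n+1}Y(n+1)}\le e^{-Kav_{n+1}^2/2}\,Ee^{-v_nY(n)}+(1+K)a^{5/4}.$$

Let $I=a\sum_{n=1}^Lv_n$ and $A=a\sum_{n<L}(s_n-\varepsilon)$. The Cauchy–Schwarz inequality gives $a\sum_{n=1}^L v_n^2\ge I^2/\ell$. Taking logarithms in the recursion gives

$$v_0\ge\lambda e^{A-I-9a\ell}\ge\lambda e^{A-I-1}.$$

Iterating over the block, we obtain

$$Ee^{-\lambda Y(L)}\le\exp\Big(-\lambda Y(0)e^{A-I-1}-\frac{KI^2}{2\ell}\Big)+\delta,\qquad\delta=(1+K)\ell a^{1/4}.\tag{1.8}$$

*Step 3: return to the potential.* Put $t_0=A+\log Y(0)$ and

$$Z=t_0-\log Y(L)=A+\Phi(0)-\Phi(L).$$

For $0\le t\le t_0$, take $\lambda=e^{t-t_0}$. The event $Z>t$ is the event $\lambda Y(L)<1$. Apply Markov's inequality to (1.8), and separate the cases $I\le t/2$ and $I>t/2$:

$$P(Z>t)\le e\Big[\exp(-e^{t/2-1})+\exp\Big(-\frac{Kt^2}{8\ell}\Big)+\delta\Big].$$

Also $Z\le t_0+\log(2/K)$, since $Y\ge K/2$. Integration gives

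$$EZ\le C+C\sqrt{\ell/K}+e\delta t_0^++\log^+(2/K).$$

Here $t_0\le\ell+\log(2/a)$, so $\delta t_0^+\lesssim1$. Finally, $\log^+(2/K)\le\sqrt{2\ell/K}$. ∎

We now prove the upper bound in (1.2). If $K\ge D$, sum Lemma 1.2 over each constant piece of $j(n)$. If $K<D\le100$, then $\rho\gtrsim1$ and there is nothing to prove.

In the remaining case, take $L=\lfloor(D-1)/(12a)\rfloor$. Then $L\le\tau$ and $\ell\asymp D$, and the conditions of Lemma 1.3 on $K$ and $\ell$ hold. Cut each constant piece into blocks of length $L$ and a shorter remainder. The penalty probabilities of a block are determined at its start, so Lemma 1.3 applies conditionally.

The potentials telescope to at most $2\Lambda$ per piece. Each remainder costs at most $L\le\Lambda$, since $Ka\le\sqrt a$. The other terms cost, per step,

$$\varepsilon+C/\ell+C/\sqrt{K\ell}\ \lesssim\ \varepsilon+1/\sqrt{KD}.$$

Together with $R(N,S)\le N$, this proves the upper bound.

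### 1.2 Proof of the Lower Bound

It suffices to bound $R(N,S)$ below by constant multiples of $N\min(1,\varepsilon)$, of $N\rho$, and of $\min(N,S\Lambda)$.

The continuation of an environment of delay $\tau$ again has delay $\tau$. Since the initial vector is arbitrary, $R(kN,1)\le kR(N,1)$. Consequently every environment of delay $\tau$ gives, for every $N$,

$$R(N,S)\ge R(N,1)\ge N\liminf_{n\to\infty}\frac1n\sum_{k<n}Eg(k).\tag{1.9}$$

#### 1.2.1 A Stationary Environment

Let $c_j=1/2$ and $c_i=7/12$ for $i\ne j$. Then $g=y/12$, and (1.3) gives

$$E_n\Delta\le \frac{axy}{12}-\frac b2(1-3y).$$

Since $x$ is bounded, the lower limit of the time average of $Ey$ is at least $b/(a/6+3b)$. Hence $R(N,S)\gtrsim N\min(1,\varepsilon)$.

Suppose also that $b\le a$. The reward steps alone give $E_n\Delta^2\ge a^2xy/4$, so (1.4) yields

$$E_ne^{-x'/a}-e^{-x/a}\ge\frac\varepsilon2e^{-x/a}(1-3y)\ge\frac\varepsilon2\big(e^{-1/a}-3y\big).$$

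The lower limit of the time average of $Ey$ is thus at least $e^{-1/a}/3$. This settles the theorem when $a>a_0$. From now on, $a\le a_0$.

#### 1.2.2 Rising and Falling Phases

The remaining environments are assembled from the phases in Table 1.

| Phase | $c_j$ | $c_i$, $i\ne j$ | $g$ | $m$ |
|---|---|---|---|---|
| rising, of strength $\gamma$ | $0$ | $\gamma$ | $\gamma y$ | $\gamma y$ |
| falling | $1$ | $0$ | $-y$ | $0$ |
| idle | $0$ | $0$ | $0$ | $0$ |

*Table 1. Phases used in the lower bounds.*

The next two lemmas show how an environment can bring $x$ to a prescribed level without observing it. Both assume $b\le a/8$. We write $z=y/x$, and a subscript $0$ marks the value at the start of a phase.

**Lemma 1.4:** *From any state, a rising phase of strength $1$ and length $L_2=1+\lceil\frac4a\log\frac1{a\mu}\rceil$ ends with*
$$E\log^+(z/a)\le1+8/K.$$

*Proof.* Here $\Delta=ay$ with probability $x$, and $\Delta=\mu-bx$ otherwise. After one step $x\ge\mu$; restart the clock there. By (1.4),

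$$E_ne^{-\Delta/(4a)}\le1-\frac y4\big[(1-\varepsilon)x+Ka\big]+\frac y{16}\big[x+K^2a^2\big]\le1-\frac{yKa}8.$$

Thus $e^{-x/(4a)}$ is a supermartingale in $[0,1]$. Its expected decrease is at least $Ka/16$ whenever $x<a$. If $\sigma_n$ counts the steps before $n$ with $x<a$, it follows that $E\sigma_n\le16/(Ka)$.

A reward gives $z'=z\,(1-a/(x+ay))$. A penalty gives $z'\le z+b/((1-b)x)$. Hence

$$E_nz'\le z\Big(1-\frac{ax}{x+ay}+\frac b{1-b}\Big).$$

The factor is at most $e^{-a/4}$ when $x\ge a$, and at most $e^{a/4}$ always. So $U_n=z(n)\,e^{an/4-a\sigma_n/2}$ is a supermartingale with $EU_n\le1/\mu$.

At the end of the phase, $z/a\le\mu U_ne^{a\sigma_n/2}$. Therefore $\log^+(z/a)\le\mu U_n+a\sigma_n/2$, and we take expectations. ∎

Let $\theta=\varepsilon(1-a)/(1-b)$, which lies in $[\varepsilon/2,\varepsilon]$. Let $T_0=\lceil a/b\rceil\le1+1/(Ka)$. Given $h\in(0,1]$, put $w=h/(x+h)$, and let $T_1$ be the least integer with

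$$(1-a)^{-T_1}\ge\frac4{h(a+\theta)}.$$

**Lemma 1.5:** *From any state, a falling phase of length $T_0+T_1$ ends with $P(x\le h)\ge1/8$. Moreover, summing over the phase,*
$$\sum E[yw]\le T_0+\frac{4+\log^+(z_0/a)}a.$$

*Proof.* We may assume $x_0>0$. Now $x'=(1-b)x$ with probability $x$, and $x'=(1-a)x$ otherwise. Direct computation gives

$$E_n(z'+\theta)=\frac{z+\theta}{1-a},\qquad \operatorname{Var}(z'\mid\mathcal F_n)\le\frac{a^2z}{(1-a)^2}.$$

So $Q_n=(1-a)^n(z(n)+\theta)$ is a martingale. Its conditional variances are at most $a^2(1-a)^nQ_n$, whence $\operatorname{Var}Q_n\le aQ_0$.

After $T_0$ steps, $z\ge(1-b)^{-T_0}-1\ge a$ with certainty. Restart the martingale there. Then $Q_0\ge a+\theta$ and $EQ_{T_1}^2\le2Q_0^2$. By the Paley–Zygmund inequality, $Q_{T_1}\ge Q_0/2$ with probability at least $1/8$. On that event, $1/x\ge z+\theta\ge2/h$.

For the second claim, use the martingale from the start of the phase. At step $n=T_1-k$, with $1\le k\le T_1$,

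$$hEz(n)\le Be^{-ak},\qquad B=8\max(1,z_0/a).$$

Since $yw\le\min(1,hz)$, these steps contribute at most $(1+\log B)/a$. Each of the other $T_0$ steps contributes at most $1$. ∎

We turn to the term $N\rho$. By Section 1.2.1 we may assume $\varepsilon\le\rho/8$. Fix $q=e^{-30}/4$ and $\kappa=q/36$; the constant $a_0$ is chosen after these. Until the end of Section 1.2.4, set

$$\gamma=\kappa\rho,\qquad h=\frac a\gamma,\qquad G=\frac1{K\gamma},\qquad L_1=\Big\lceil\frac G{a\gamma}\Big\rceil.$$

The definition of $\rho$ gives

$$G=\frac1\kappa\max\Big\{\frac1K,\,1,\,\sqrt{\frac DK}\Big\}\ge\frac{1+1/K}{2\kappa},\qquad aL_1\ge\frac{\max\{1/K,K,D\}}{\kappa^2}.\tag{1.10}$$

Also $K^2a\le K\varepsilon\le1$, so $1/\rho\le\max(K,D)\le a^{-1/2}$. Hence

$$\max(a,2Ka)\le h\le a^{2/5}.$$

With this $h$, let $\Phi=\log(x+h)$, and define the *adjusted regret*

$$\tilde g(n)=g(n)-\frac{\Phi(n+1)-\Phi(n)}a.$$

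Since $\Phi$ is bounded, $g$ and $\tilde g$ have the same long-run averages. Concavity of the logarithm and (1.3) give $E_n\tilde g\ge(hg-Kam)/(x+h)$. In particular,

$$E_n\tilde g\ge \tfrac12gw\ge0\ \text{ in rising phases},\qquad E_n\tilde g\ge-yw\ \text{ in falling phases}.\tag{1.11}$$

The regret is generated in weak rising phases. There action $j$ is best, but it has a fixed chance of remaining rare.

**Lemma 1.6:** *Suppose that $P(x_0\le h)\ge1/8$ or that $Ex_0\le3h$. Then a rising phase of strength $\gamma$ and length $L_1$ has $\sum E\tilde g\ge qG/a$.*

*Proof.* Either hypothesis gives $Ee^{-6x_0/h}\ge e^{-18}$, the second by Jensen's inequality. In this phase,

$$E_n\Delta\le a\gamma xy+\mu\gamma,\qquad E_n\Delta^2\ge a^2xy/2.$$

Apply (1.4) with $t=6\Delta/h$. The terms in $xy$ cancel, leaving

$$E_ne^{-6\Delta/h}\ge1-6Ka\gamma^2\ge e^{-12Ka\gamma^2}.$$

Hence $Ee^{-6x(n)/h}\ge e^{-30}$ for $n<L_1$. Since $yw=w-xw\ge e^{-6x/h}-h$, we have $E[yw]\ge2q$ throughout the phase. Now (1.11) gives $\sum E\tilde g\ge q\gamma L_1\ge qG/a$. ∎

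#### 1.2.3 Nonreactive Environments

Let $a\tau\ge\log(1/a)$, so that $D=1+\log(1/a)$. Repeat the following fixed cycle:

1. a rising phase of strength $1$ and length $L_2$;
2. a falling phase of length $T_0+T_1$;
3. a rising phase of strength $\gamma$ and length $L_1$.

By Lemmas 1.4–1.6, (1.10) and (1.11), each cycle has expected adjusted regret at least

$$\frac{qG}a-T_0-\frac{5+8/K}a\ \ge\ \frac{qG-9(1+1/K)}a\ \ge\ \frac{qG}{2a}.$$

Its length is $\lesssim L_1$, because $L_2+T_0+T_1\lesssim(D+1/K)/a$. The long-run regret per step is therefore $\gtrsim G/(aL_1)\gtrsim\gamma$. By (1.9), $R(N,S)\gtrsim N\rho$.

#### 1.2.4 Environments with a Short Delay

Now let $a\tau<\log(1/a)$, so that $D=1+a\tau$.

Suppose first that $G>\frac1{10}\log(1/a)$. For $a_0$ small, (1.10) then gives $K\log(1/a)\lesssim1$. The value of $\rho$ for $\tau=\infty$ is thus bounded below. A nonreactive environment has every delay, so the bound already proved gives $R(N,S)\gtrsim N$.

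We may therefore assume $G\le\frac1{10}\log(1/a)$. Let $\xi$ be the value of $x$ at the start of a cycle. The cycle consists of:

1. an idle phase of length $\tau$;
2. a falling phase of length $T(\xi)$;
3. a rising phase of strength $\gamma$ and length $L_1$.

Here

$$T(\xi)=\Big\lceil\frac1a\log^+\frac\xi h\Big\rceil\ \text{ if }\xi\le\tfrac14,\qquad T(\xi)=T^*:=T_0+\Big\lceil\frac2a\log\frac1{ah}\Big\rceil\ \text{ if }\xi>\tfrac14.$$

The idle phase ensures that this environment has delay $\tau$. Since $1/K\le G$, we have $T^*\lesssim a^{-1}\log(1/a)$.

Condition on the history at the start of the cycle, and let $\zeta$ be the value of $x$ after the falling phase. We claim that

$$E\zeta\le3h.\tag{1.12}$$

In a falling phase, $u=x/y$ never increases. With probability $y$ it is multiplied by $1-a/(y+ax)$. Hence, when $y>0$,

$$E_nu'\le u\Big(1-\frac a{1+au}\Big).$$

- Suppose $\xi>1/4$. After $T_0$ falling steps, $u\le1/a$. The factor above is then at most $1-a/2$, so $E\zeta\le h$.
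- Suppose $\xi\le1/4$. In the idle phase, $x$ is a martingale with increments at most $a$. By Azuma's inequality, it ends above $1/2$ with probability at most $\exp(-1/(32a\log(1/a)))\le h/2$. Otherwise the falling phase starts with $u\le2x\le1$, and the factor is at most $1/(1+a)$. This event contributes at most $2\xi(1+a)^{-T(\xi)}\le2he^{a^2T(\xi)}\le5h/2$ to $E\zeta$.

This proves (1.12), so Lemma 1.6 applies to the rising phase.

In that phase, $E_n(x'+h)\le(1+a\gamma)(x+h)$. The starting value $\xi_+$ of the next cycle therefore satisfies $E(\xi_++h)\le4he^{G+1}$. Jensen's and Markov's inequalities give

$$E\log^+(\xi_+/h)\le G+3,\qquad P(\xi_+>\tfrac14)\le a^{1/4}\le\frac1{aT^*}.\tag{1.13}$$

Over the idle and falling phases together, $\sum g\ge-T(\xi)$, and $\Phi$ increases by at most $\zeta/h-\log^+(\xi/h)$. On these phases, then,

$$\sum\tilde g\ge-1-\frac{\zeta}{ah}-T^*\mathbf 1\{\xi>\tfrac14\}.$$

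Now condition on the history at the start of the *preceding* cycle. By (1.12), (1.13) and Lemma 1.6, the expected adjusted regret of a cycle is at least $(qG-5)/a\ge qG/(2a)$. Its expected length is $\lesssim\tau+G/a+L_1\lesssim L_1$.

The length and the adjusted regret of a cycle are bounded random variables. Apply the strong law for bounded martingale differences to the even and odd cycles separately. It shows that, almost surely, the lower limit of the time average of $g$ is $\gtrsim\gamma$. Fatou's lemma and (1.9) give $R(N,S)\gtrsim N\rho$.

#### 1.2.5 Changes of the Target Action

It remains to prove $R(N,S)\gtrsim\min(N,S\Lambda)$. We may assume $\varepsilon\le1/16$ and $K\ge1/\log(1/a)$. Otherwise the preceding bounds give $R(N,S)\gtrsim N$.

Now take $h=Ka\le1/16$ and $T=\lceil\frac1{2a}\log\frac1h\rceil\asymp\Lambda$. In a rising phase of strength $1$,

$$E_n(x'+h)\le(1+a)(x+h).$$

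If $x_0\le h$, then $Ex(n)\le2\sqrt h\le1/2$ for $n<T$, so $Eg(n)\ge1/2$.

Start with $x=0$. Alternate rising phases of strength $1$ and length $T$ with the falling phases of Lemma 1.5. After $S$ phases, remain idle. Use $j$ as the target in rising phases and another action in falling phases. The target is never penalized, so every step has nonnegative regret. By Lemma 1.5, every rising step has expected regret at least $1/16$.

Finally, $T_1\lesssim T$ because $\theta\ge h/2$. Also $T_0\lesssim T$, because either $K\ge1$ or $1/K\le\log(1/a)\le\log(1/h)$. Hence the first $N$ steps include $\gtrsim\min(N,ST)$ rising steps. This completes the proof of Theorem 1.1. ∎

### 1.3 Notes on Rare Penalties

In Sections 1.2.3 and 1.2.4, some action has penalty probability zero at every step. Each instant is therefore "ideal" in the sense of [Ünsal97]. These environments are nevertheless hard. Only penalties restore a nearly eliminated action, and in the weak rising phases penalties are rare.

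Equation (1.5) shows what happens when penalties are frequent. If every $c_i(n)\ge4/K$, then $\mu m/4\ge a^2y$, and the term $1/(2K)$ disappears from Lemma 1.2. For two actions in a stationary environment, the harm done by a shortage of penalties was noticed in [Gadat18].

The constants in Theorem 1.1 have not been optimized. The theorem determines how the regret scales with the parameters; it does not give accurate numerical values.

## 2 Choice of the Learning Parameters

### 2.1 Conditions for $\varepsilon$-Optimality

The limit $R_\infty=\lim_NR(N,1)/N$ exists by subadditivity. It measures the worst-case long-run excess of the average penalty over that of the best fixed action. Theorem 1.1 gives the following.

**Corollary 2.1:** *We have $R_\infty\asymp\min(1,\varepsilon+\rho)$. Along any sequence of parameters $(a,b,r,\tau)$, $R_\infty\to0$ if and only if $b/a\to0$ and $KD\to\infty$.*

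| Environments | $R_\infty\to0$ exactly when |
|---|---|
| all ($\tau=0$) | $(r-1)a^2\ll b\ll a$ |
| delay $\tau\le a^{-1}\log(1/a)$ | $(r-1)a^2/(1+a\tau)\ll b\ll a$ |
| nonreactive ($\tau=\infty$) | $(r-1)a^2/(1+\log(1/a))\ll b\ll a$ |

*Table 2. Parameter ranges for uniform $\varepsilon$-optimality. Here $\ll$ means that the ratio tends to zero.*

The classical $L_{R-\varepsilon P}$ scheme takes $b=\varepsilon a$ with $\varepsilon$ fixed and $a$ small. For it, Lemma 1.2 gives the explicit bound

$$R_\infty\le2\varepsilon+\frac{(r-1)a}{2\varepsilon}.$$

Thus the $r$-action scheme is $\varepsilon$-optimal in the time-averaged sense, uniformly over all environments, stationary or not.

### 2.2 Comparison of the Best Tuning with Other Schemes

**Corollary 2.2:** *If $N/S\ge r^2$, then for every delay $\tau$,*

$$\inf_{a,b}R(N,S)\asymp\big(rS\log(N/S)\big)^{1/3}N^{2/3}.$$

*This order is attained with $b=\sqrt{r-1}\;a^{3/2}$.*

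*Proof.* Put $n=N/S$ and $d=(r\log n/n)^{1/3}<1$. By Theorem 1.1, $R(N,S)/N\asymp\min(1,F)$, where $F=\Lambda/n+\varepsilon+\rho$.

The choice $a=d^2/(r-1)$, $b=d^3/(r-1)$ gives $\varepsilon=1/K=d$ and $\Lambda\lesssim r\log n/d^2=dn$. Hence $F\lesssim d$.

For the converse, note that $\Lambda+\varepsilon\ge\log2$, which settles bounded $n$. Let $n$ be large, and suppose $F\le d$. Then $\varepsilon,\rho\le n^{-1/7}$, so $\Lambda\ge(\log n)/(7a)$. Since $\Lambda\le n$, it follows that $1/a\le n$ and $D\le1+\log n$.

If $K\le D$, we would have $\rho\ge1/D$, which is impossible for large $n$. So $\rho=1/K$, and

$$F^3\ge\frac\Lambda n\cdot\frac\varepsilon K=\frac{\Lambda(r-1)a}{n}\ge\frac{(r-1)\log n}{7n}\gtrsim d^3.\qquad∎$$

For $N\ge r$, the Exp3.S algorithm has regret $O(\sqrt{rSN\log N})$ [Auer02]. By Corollary 2.2, no choice of $a$ and $b$ gives (1.1) this rate from every initial vector.

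Section 1.3 shows that the gap is due to rare penalties. It can be closed by a device similar to the over-penalization of [Gadat18]: treat each reward as a penalty with probability $1/2$. This replaces $c_i$ by $(1+c_i)/2$, and so halves $g$. With $K=8$ and $a\le a_0/r$, Equation (1.5) bounds the regret in the original environment by

$$\frac{2S}a\log\Big(1+\frac1{4a}\Big)+32raN.$$

Whenever $a=\sqrt{S\log N/(rN)}$ is admissible, this is $O(\sqrt{rSN\log N})$, the order of the Exp3.S bound.
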